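# Transferring Latent Low-rank Action Features Takes $S^{2/3}$ Source Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer reinforcement learning (RL) saves interaction with a target MDP by first learning a representation from source MDPs. When the sources have many states, this first phase can dominate the cost. We determine that cost in the Tucker rank $(S,S,d)$ model of Sam, Chen and Yu. With $S$ source states, $A$ actions and transfer-ability coefficient $\alpha$, action features of accuracy $\xi$ take
$$\tilde\Theta\big(L+S^{2/3}L^{1/3}\big)\ \text{ samples},\qquad L=\alpha^2A/\xi^2 .$$
The previous bounds were $\Omega(\alpha^2)$ and $\tilde O(\alpha^2(S+A)/\xi^2)$. For targets with few states, we also obtain the minimax regret at every source budget. The lower bound uses an MDP of logarithmic horizon whose optimal values encode nearly $S$ bits, while nearly $S$ queries reveal almost nothing about them. Our algorithm further shows that the $\alpha^4$ dependence conjectured for Tucker rank $(d,d,d)$ is unnecessary.

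## 1 Introduction

In many RL problems, a large set of actions influences rewards and transitions through a few latent features. A learner with simulators of related problems can estimate these features before it meets the target problem. Sam, Chen and Yu [1] formalize this using transition kernels of Tucker rank $(S,S,d)$. Their algorithm solves each source MDP and extracts the features from the singular vectors of its optimal $Q$ function.

Their lower bound shows that a factor $\alpha^2$ is necessary, where $\alpha$ measures how much errors in the source features are amplified in the target. It does not involve the number of states, the number of actions or the accuracy. They justify their dependence on these quantities by comparison with the cost of learning a near-optimal $Q$ function. However, the object being transferred is a function of the action alone. This raises the question of whether the source state space has to be paid for at all.

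We show that it does, and that its exponent is $2/3$.

**Our Contributions:** We prove matching lower and upper bounds on the source sample complexity, jointly in $S,A,\alpha$ and $\xi$. The source phase of [1] turns out to be optimal in these parameters when $A\gtrsim S$, and polynomially suboptimal when $S$ is polynomially larger than $A$. As long as $L\le S$, the cost grows as $\alpha^{2/3}$.

The main ingredient of the lower bound is a secret-sharing scheme implemented by an MDP. It prevents the learner from using downstream rewards, even though every source $Q^*$ is incoherent and well conditioned. Our algorithm also answers the $\alpha^4$ question of [1, Section 6.1] in the negative. Table 1 summarizes the results.

| | Tucker rank | Source samples for accuracy $\xi$ |
|---|---|---|
| Theorems 1 and 2 | $(S,S,d)$ | $\tilde\Theta\big(\alpha^2A/\xi^2+(\alpha^2AS^2/\xi^2)^{1/3}\big)$ |
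| Theorem 4 | $(S,d,A)$ | $\tilde O(\alpha^2S/\xi^2)$ |
| Theorem 4 | $(d,d,d)$ | $\tilde O(\alpha^2(S+A)/\xi^2)$ |
| [1] | $(S,S,d)$ and $(S,d,A)$ | $\Omega(\alpha^2)$ and $\tilde O(\alpha^2(S+A)/\xi^2)$ |
| [1] | $(d,d,d)$ | $\tilde O(\alpha^4(S+A)/\xi^2)$ |

*Table 1: The upper bounds of [1] are rewritten in terms of the accuracy used in their proofs. Section 3 lists the factors hidden by tildes.*

## 2 Related Work

**Transfer RL:** The closest work is [1], whose model we use. Agarwal et al. [2] study representational transfer for Tucker rank $(d,S,A)$, given a finite class containing the true features. Low-rank value iteration [3], the subroutine used in [1], learns an entire $Q$ function at a cost linear in $S+A$. Ni et al. [4] learn state and action features by decomposing an estimate of the transition tensor. In the target phase we use LSVI-UCB [5].

**Distribution Testing:** The exponent $2/3$, and the use of frequent symbols to mask rare ones, come from closeness testing [6, 7]. Related rates appear in testing collections of distributions [8, 9] and in likelihood-free hypothesis testing [10]. Kumar, Pote and Scarlett [11] study adaptive sampling for dividing distributions into two groups of identical members. Our normalization by observed counts follows the idea of [9, 12].

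We need coordinates, to arbitrary accuracy, for distributions in an unknown $d$-dimensional span. More importantly, testing lower bounds treat a symbol as an opaque label. Our symbols are states, which the learner can query and whose optimal values are assumed to be informative.

**Secret Sharing:** Functions whose output stays uniform when part of the input is exposed were studied by Chor et al. [13]. We build a sparse one by hashing at every scale, in the manner of Gál et al. [14], and compare transcripts as in Patarin's technique [15]. Our contribution here is an MDP whose optimal value function evaluates it.

## 3 Preliminaries

There are $M$ source MDPs with $S$ states and one target MDP with $S_0$ states. All have the same $A$ actions, horizon $H$, and deterministic rewards in $[0,1]$. The default in [1] is $S_0=S$, although they note that only one of the two spaces needs to be shared. We write $r_{m,h},P_{m,h},Q^*_{m,h}$ for the reward, kernel and optimal $Q$ function of source $m$ at step $h$, and $r_h,P_h$ for the target.

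In the source phase, the learner makes at most $N$ adaptive queries. A query $(m,h,s,a)$ returns $r_{m,h}(s,a)$ and a draw from $P_{m,h}(\cdot|s,a)$. The learner then plays $K$ online episodes in the target, for $T=KH$ steps in total. Its regret is $\sum_{k\le K}\big(V_1^*-V_1^{\pi^k}\big)(s_1^k)$.

### 3.1 Low Tucker Rank MDPs

A $p\times d$ matrix with orthonormal columns is $\mu$-incoherent if its rows have norm at most $\sqrt{\mu d/p}$. A rank-$d$ matrix is $\mu$-incoherent if both of its singular vector matrices are. An *instance* is a collection of sources and a target satisfying the following assumptions from [1].

**Assumption 1.** For every $m,h$ there is a $\mu$-incoherent $G_{m,h}\in\mathbb R^{A\times d}$ with orthonormal columns whose span contains $r_{m,h}(s,\cdot)$ and $P_{m,h}(s'|s,\cdot)$ for all $s,s'$. The same holds for the target with $G_h\in\mathbb R^{A\times d'}$, where $d'\le dM$.

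**Assumption 2.** These bases can be chosen so that $G_h=\sum_mG_{m,h}B_{m,h}$, where every entry of $B_{m,h}$ has magnitude at most $\alpha$. We take $\alpha\ge1$.

**Assumption 3.** Each $Q^*_{m,h}$ has rank $d$, is $\mu$-incoherent, has condition number at most $\kappa$, and satisfies $\|Q^*_{m,h}\|_\infty\ge1/2$.

As [1] permits, the ranks in Assumption 1 are upper bounds. Noiseless rewards of rank exactly $d$ would reveal the features directly. We omit their bound $\sqrt{A/(d\mu)}$ on coefficient vectors. The bound $\sqrt A$ is automatic, and every kernel attains it because probabilities sum to one.

The parameters are known to the learner. Tildes hide polynomials in $d,M,H,\mu,\kappa$ and logarithms. In our hard instances, all of these can be taken polylogarithmic in $S$.

We measure the output of the source phase by its misspecification, as in [5].

**Definition 1.** Features $\psi_h:\mathcal A\to\mathbb R^D$ are *$\xi$-accurate* if there are vectors $w_h(s)$ and $U_h(s',s)$ such that, for all $h,s,a$,
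$$|r_h(s,a)-w_h(s)^\top\psi_h(a)|\le\xi,\qquad \sum_{s'}|P_h(s'|s,a)-U_h(s',s)^\top\psi_h(a)|\le\xi .$$

Throughout, $L=\alpha^2A/\xi^2$.

## 4 Effective Sample Size

Our bounds depend on the source budget through one quantity.

**Definition 2.** The effective size of $N$ source samples is $N_{\rm eff}=\min\{N,\ N^3/S^2\}$.

For intuition, suppose $N<S$. Two actions can be compared by checking whether they produce the same next states. If the informative states are spread out, a new sample coincides with an earlier one with probability about $N/S$. The source may also have about $N$ frequent but uninformative states, which produce coincidences with constant probability. Each sample then has signal-to-noise ratio $(N/S)^2$.

### 4.1 Information Theoretic Lower Bound

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Let $d=M=2$, $S\ge C$, $S_0\ge2$, $H\ge\log_2S$, $\mu\ge C$, $\kappa\ge C\log^2S$ and $\alpha\ge8$. Let $A\ge8$ be a multiple of four. Consider any learner making at most $N\ge1$ source queries.

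(a) Let $D\le A/16$ and $\xi\le1/(32D)$. If its source phase returns $\xi$-accurate features of dimension $D$ with probability at least $1/2$ on every instance, then
$$N\ge c\left[\frac L{D^2}+\Big(\frac{S^2L}{D^2\log^4S}\Big)^{1/3}\right].$$

(b) For every $K\ge A$, its expected regret on some instance is at least
$$c\left[\sqrt K+K\sqrt{\frac A{K+N_{\rm eff}(\log S)^4/\alpha^2}}\right].$$

Part (b) does not require the learner to construct features.

The obstacle to proving Theorem 1 is Assumption 3. Since $Q^*$ is well conditioned, labeling each sampled next state by its optimal value would reveal the features without any coincidences. The learner could try to estimate those values by exploring forward from the sampled states.

We therefore store a random string $z$ of length $n=\Theta(S/\log^2S)$ in the optimal values. Each $z_x$ is a product of $O(\log^2S)$ key bits. Each key bit is hidden at a random leaf of a search tree, and the trees come in all sizes. An optimal policy can reach any key bit. A learner with $o(n)$ queries finds only a small fraction of the bits at each scale, and given these, $z$ is exactly uniform. The proof is in Appendix A.

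## 5 Algorithm

Our algorithm never estimates a value function. Fix a source, a step and anchor states $s_1,\dots,s_J$. To draw an *outcome* of action $a$, choose $j\in[J]$ uniformly and query $(s_j,a)$, receiving $(r,s')$. Return $(j,s')$ with probability $1/2$, $(j,\mathsf{yes})$ with probability $r/2$, and $(j,\mathsf{no})$ otherwise.

**Algorithm 1: Source Phase**

*Input:* a budget parameter $\nu$ and integers $J,R$. For each source $m$ and step $h$:

1. Repeat independently $R$ times:
   - Draw states $s_1,\dots,s_J$ and actions $b_1,\dots,b_J$ uniformly with replacement.
   - Draw $\mathrm{Poisson}(\nu/J)$ outcomes of each $b_i$, and let $N_i(x)$ count those equal to $x$. Set $f(x)=(N_1(x),\dots,N_J(x))/\sum_iN_i(x)$, with $f(x)=0$ for unseen $x$. If the Poisson numbers total more than $8\nu$, draw nothing and set $f\equiv0$.
   - For every action $a$, average $f$ over $\lceil\nu/A\rceil$ fresh outcomes of $a$.
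2. Concatenate the $R$ averages into $\hat f(a)\in\mathbb R^{JR}$.
3. Let $V$ hold the top $d$ right singular vectors of the matrix with rows $\hat f(a)^\top$. Set $\psi_{m,h}(a)=V^\top\hat f(a)$.

*Output:* $\psi_h=(\psi_{1,h},\dots,\psi_{M,h})$.

Whatever $f$ is, the mean of $\hat f(a)$ is an exact linear image of the true feature of $a$. Thus $f$ does not need to approximate anything. It only needs to make this linear map injective, with a large enough smallest singular value.

## 6 Theoretical Results

**Theorem 2.** Let $\xi,\delta\in(0,1]$. With suitable inputs, Algorithm 1 makes $\tilde O(L+S^{2/3}L^{1/3})$ queries and returns $\xi$-accurate features of dimension $dM$ with probability at least $1-\delta$.

This matches Theorem 1(a) for every $S_0\ge2$, including the shared state space $S_0=S$.

**Theorem 3.** For all $N,K\ge1$, some learner making at most $N$ source queries has expected regret at most
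$$\mathrm{poly}(S_0)\cdot\tilde O\left(\sqrt K+K\sqrt{\frac A{K+N_{\rm eff}/\alpha^2}}\right).$$

This matches Theorem 1(b) when the target has at most polylogarithmically many states. For learning about the actions, $N$ source samples are then worth $N_{\rm eff}/\alpha^2$ target episodes.

The method extends to two other settings of [1]. For Tucker rank $(S,d,A)$, Assumptions 1 and 2 hold with the current state and the action exchanged. For Tucker rank $(d,d,d)$, both versions hold. In each case $S_0=S$ and we keep Assumption 3.

**Theorem 4.** For Tucker rank $(S,d,A)$, $\tilde O(\alpha^2S/\xi^2)$ source queries give $\xi$-accurate state features with probability at least $1-\delta$. For Tucker rank $(d,d,d)$, $\tilde O(\alpha^2(S+A)/\xi^2)$ queries give $\xi$-accurate state-action features with the same probability. In the latter setting, $\tilde O(\alpha^2(S+A)K)$ queries give expected regret $\tilde O(\sqrt K)$.

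**Comparison with [1]:** Their Theorem 2 uses accuracy $\xi=\tilde\Theta(\sqrt{S/T})$, obtained from $\tilde O(\alpha^2(1+A/S)T)$ samples. When $\xi\le1$, our Theorem 2 supplies that accuracy from
$$\tilde O\big(\alpha^2AT/S+(\alpha^2SAT)^{1/3}\big)$$
samples. Theorem 4 shows that the $\alpha^4$ lower bound they propose for Tucker rank $(d,d,d)$ does not hold.

### 6.1 Discussion of Optimality

Theorem 1 lets the horizon grow with $S$. Some growth is necessary.

**Proposition 5.** For every fixed $H$, the conclusion of Theorem 2 is achievable with $\tilde O(L)$ queries. The degree of the hidden polynomial depends on $H$.

We have not optimized the polynomial factors in $d,M,H,\mu,\kappa$, and they are larger than those in [1]. Our regret bounds do not determine the dependence on $S_0$. The proofs for this section are in Appendix B.

## 7 Conclusion

Latent action features can be learned from fewer samples than there are source states. Once the horizon is logarithmic, the cost is $\tilde\Theta(L+S^{2/3}L^{1/3})$, and a well-conditioned $Q^*$ does not remove the second term. It remains open how this term emerges between constant and logarithmic horizons.

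## References

[1] T. Sam, Y. Chen, C. L. Yu. The limits of transfer reinforcement learning with latent low-rank structure. NeurIPS 2024.

[2] A. Agarwal, Y. Song, W. Sun, K. Wang, M. Wang, X. Zhang. Provable benefits of representational transfer in reinforcement learning. COLT 2023.

[3] T. Sam, Y. Chen, C. L. Yu. Overcoming the long horizon barrier for sample-efficient reinforcement learning with latent low-rank structure. POMACS 2023.

[4] C. Ni, Y. Duan, M. Dahleh, A. Zhang, M. Wang. Learning good state and action representations via tensor decomposition. arXiv:2105.01136.

[5] C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT 2020; arXiv:1907.05388.

[6] T. Batu, L. Fortnow, R. Rubinfeld, W. Smith, P. White. Testing that distributions are close. FOCS 2000.

[7] P. Valiant. Testing symmetric properties of distributions. SIAM J. Comput., 2011.

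[8] R. Levi, D. Ron, R. Rubinfeld. Testing properties of collections of distributions. Theory of Computing, 2013.

[9] I. Diakonikolas, D. Kane. A new approach for testing properties of discrete distributions. FOCS 2016.

[10] P. R. Gerber, Y. Polyanskiy. Likelihood-free hypothesis testing. arXiv:2211.01126.

[11] G. Kumar, Y. Pote, J. Scarlett. A distribution testing approach to clustering distributions. arXiv:2512.08376.

[12] S.-O. Chan, I. Diakonikolas, G. Valiant, P. Valiant. Optimal algorithms for testing closeness of discrete distributions. SODA 2014.

[13] B. Chor, O. Goldreich, J. Håstad, J. Friedman, S. Rudich, R. Smolensky. The bit extraction problem or $t$-resilient functions. FOCS 1985.

[14] A. Gál, K. Hansen, M. Koucký, P. Pudlák, E. Viola. Tight bounds on computing error-correcting codes by bounded-depth circuits with arbitrary gates. STOC 2012.

[15] J. Patarin. The "coefficients H" technique. SAC 2008.

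[16] B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback. STOC 2004.

[17] C. Jin, Z. Allen-Zhu, S. Bubeck, M. Jordan. Is Q-learning provably efficient? NeurIPS 2018.

[18] M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning, 2002.

## Appendix A: Proof of the Lower Bound

### A.1 Hiding a String

**Lemma 1.** Let $n\ge2$ be a power of two. There are maps $\eta_j:[n]\to[k_j]$ for $j\in[t]$, where $t=\Theta(\log^2n)$ and $k_j\le512n$ are powers of two, with the following property. For every nonempty $X\subseteq[n]$, there is a $j$ such that more than $k_j/1024$ elements of $[k_j]$ have exactly one preimage in $X$.

*Proof.* For each $u\in\{1,2,4,\dots,n\}$, draw $\log_2n+2$ independent uniform maps into $k=512u$ buckets.

Fix $X$ with $u\le|X|<2u$ and one such map. Insert the elements of $X$ one at a time. Each lands in an occupied bucket with conditional probability at most $1/256$. The probability that this happens at least $|X|/4$ times is at most $2^{|X|}256^{-|X|/4}=2^{-|X|}$. If it happens fewer times, more than $|X|/2\ge k/1024$ buckets hold exactly one element.

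The probability that some $X$ fails for all maps at its scale is at most $\sum_{i\ge1}n^i(4n)^{-i}<1$. Fix a successful choice, and repeat maps to make $t$ a power of two. ∎

Set $W=1024n$. For $j\in[t]$ and $i\in[k_j]$, create a *haystack* $(j,i)$ with $W/k_j$ cells, indexed by sign strings of length $\log_2(W/k_j)$. Independently draw a uniform cell $v^\star_{j,i}$ and a uniform key bit $y_{j,i}\in\{\pm1\}$. A *probe* of cell $v$ returns $y_{j,i}$ if $v=v^\star_{j,i}$, and a blank otherwise. Define
$$z_x=\prod_{j\in[t]}y_{j,\eta_j(x)},\qquad x\in[n].\tag{1}$$

**Lemma 2.** Consider a randomized procedure that is given $z$ and makes at most $N$ adaptive probes. Replacing (1) by a uniform string independent of $(y,v^\star)$ changes the joint law of its input, random seed and transcript by at most $4N/n$ in total variation.

*Proof.* Fix the seed. For a transcript, let $F_j\subseteq[k_j]$ index the key bits $y_{j,i}$ that it found. Call the transcript good if $|F_j|\le k_j/1024$ for all $j$.

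Fix an input $z^0$ and a good transcript consistent with the procedure on that input. Let $E$ be the event that $(y,v^\star)$ agrees with this transcript. It constrains $v^\star$ and fixes the found bits, so the other key bits remain independent and uniform given $E$.

By Lemma 1, every nonempty product $\prod_{x\in X}z_x$ formed from (1) contains some unfound bit exactly once. All these products therefore have conditional mean zero, and $z$ is uniform given $E$. Hence this input and transcript have probability $2^{-n}\Pr(E)$ in both experiments.

It remains to bound the probability of a bad transcript when $z$ is independent. Consider a haystack with $w=W/k_j$ cells that receives $N_{j,i}$ probes. Until its bit is found, each of its first $w/2$ probes succeeds with conditional probability at most $2/w$. Thus
$$\Pr(i\in F_j)\le\frac{2\,\mathbb EN_{j,i}}w+\Pr(N_{j,i}>w/2)\le\frac{4k_j}W\,\mathbb EN_{j,i}.$$
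Summing gives $\mathbb E\sum_j|F_j|/k_j\le4N/W$. By Markov's inequality, the transcript is bad with probability at most $1024\cdot4N/W=4N/n$. ∎

### A.2 The Hard Instances

Let $n$ be the largest power of two with $10tW\le S$. Then $n=\Theta(S/\log^2S)$ and $H\ge3+\log_2(tW)$.

Choose $\chi,\chi'\in\{\pm1\}^A$ so that $\mathbf 1,\chi,\chi'$ are orthogonal, and let $\mathcal A_+=\{a:\chi'(a)=1\}$. For $a^\star\in\mathcal A_+$ and $\Delta\in(0,1/8]$, put
$$g_T=\tfrac14\chi'+\Delta e_{a^\star},\qquad g_1=\tfrac14\chi,\qquad g_2=\tfrac14\chi+\tfrac2\alpha g_T .$$
We write $a^\star=0$ when the term $\Delta e_{a^\star}$ is omitted. In all cases $\|g_m-\chi/4\|_\infty\le1/8$ for $m=1,2$.

**Sources at steps $h\ge2$.** The two sources coincide at these steps and have four kinds of states. Unspecified rewards are zero.

- A *parity state* $(x,I,c)$ consists of $x\in[n]$, a dyadic interval $I\subseteq[t]$ and a sign $c$. If $I$ has halves $I'$ and $I''$, action $a$ leads to $(x,I',\chi(a))$ or $(x,I'',c\chi(a))$ with equal probability. If $I=\{j\}$, it leads to the search state $(j,\eta_j(x),\emptyset,c)$.
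- A *search state* $(j,i,v,c)$ contains a prefix $v$ of a cell of haystack $(j,i)$. Action $a$ appends $\chi(a)$ to $v$, unless $v$ is complete, in which case the state stays put. At step $H$, the reward is $\mathbf 1\{v=v^\star_{j,i},\,c=y_{j,i}\}$.
- The *sink* is absorbing.
- A *padding state* $s$ pays $\mathbf 1\{\chi(a)=\tau(s)\}$ and leads to the sink.

The first three kinds number at most $4nt+4tW+1\le S/2$, and all remaining states are padding. The sign function $\tau$ is defined on all states. It is as balanced as possible both on the padding states and on the rest.

At step $3+\log_2t$, the search state $(j,i,\emptyset,c)$ has optimal value $\mathbf 1\{c=y_{j,i}\}$. Call $(x,I,c)$ correct if $c=\prod_{j\in I}y_{j,\eta_j(x)}$. When $|I|>1$, a correct state has an action that makes both successors correct. An incorrect state has exactly one incorrect successor under every action.

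By induction, at step $2+\log_2(t/|I|)$ a correct state has value $1$ and an incorrect one has value $1-1/|I|$. Abbreviating $(x,[t],c)$ to $(x,c)$, we obtain
$$V_2^*(x,c)=1-\frac1{2t}+\frac{cz_x}{2t}.\tag{2}$$

**Sources at step 1.** Let $q$ be a distribution on $[n]$ and let $\ell\in\{0,1\}^n$. Call $x$ *light* if $\ell_x=1$ and *heavy* otherwise, and put $\bar q=\sum_xq(x)\ell_x$. The reward is zero, and
$$P_{m,1}\big((x,c)\,\big|\,s,a\big)=q(x)\,\frac{1+c\,\ell_xz_x\,\tau(s)g_m(a)}2 .\tag{3}$$

**Target.** At step 1, action $a$ leads to state $1$ with probability $1/2+g_T(a)$, and to state $0$ otherwise. State $1$ pays one at step 2. All other rewards are zero, and all later transitions lead to state $0$.

**Lemma 3.** If $\bar q\ge1/5$, Assumptions 1–3 hold with $d=2$, $\mu=O(1)$ and $\kappa=O(t)$.

*Proof.* For $h\ge2$, use the basis $(\mathbf 1,\chi)/\sqrt A$ in all three MDPs. The entries of $Q^*_{m,h}$ lie in $[0,1]$. Each of the two rows $\mathbf 1\{\chi=\pm1\}$ occurs at least $\lfloor S/4\rfloor$ times. Hence both singular values are $\Theta(\sqrt{SA})$. Each row of the left singular matrix has norm at most $\sqrt A/\sigma_2=O(S^{-1/2})$.

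For $h=1$, let $\bar g$ denote $g$ minus its mean. Use the bases $(\mathbf 1/\sqrt A,\ \bar g/\|\bar g\|)$ for $g=g_1,g_2,g_T$. The entrywise bounds and the inner products with $\chi$ and $\chi'$ give
$$\sqrt A/8\le\|\bar g_m\|\le3\sqrt A/8,\qquad\|\bar g_T\|\ge\sqrt A/4 .$$
So these bases are $O(1)$-incoherent. Since $\bar g_T=\frac\alpha2(\bar g_2-\bar g_1)$, the coefficients in Assumption 2 are at most $\max\{1,3\alpha/4\}\le\alpha$.

By (2) and (3),
$$Q^*_{m,1}=[\mathbf 1\ \ \tau]\ \mathrm{diag}\Big(1-\frac1{2t},\ \frac{\bar q}{2t}\Big)\ [\mathbf 1\ \ g_m]^\top .$$
The outer factors have bounded entries, and their singular values are $\Theta(\sqrt S)$ and $\Theta(\sqrt A)$ respectively. Thus $Q^*_{m,1}$ has rank two, incoherence $O(1)$ and condition number $O(t)$. Its entries are at least $1-1/t\ge1/2$. ∎

Theorem 2 of [1] also asks for this regularity when $V^*$ is perturbed entrywise by $\epsilon$. Such a perturbation moves the singular values by at most $\epsilon\sqrt{SA}$. The rows stay in the same span, and at step 1 they still depend only on $\tau(s)$. Our instances therefore meet that condition too, for $\epsilon$ below a small multiple of $1/t$.

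### A.3 The Learner Cannot Locate $a^\star$

Put $\bar N=\min\{N,N^3/n^2\}$, so that $\bar N=O(N_{\rm eff}\log^4S)$. The learner's *view* consists of its seed and all its observations from $N$ queries and $K\ge0$ episodes.

**Lemma 4.** There is an absolute constant $c_0\in(0,1/64]$ and, for every $N$, a prior on $(y,v^\star,q,\ell)$ supported on $\{\bar q\ge1/5\}$ with the following property. Suppose that
$$\Delta^2(K+\bar N/\alpha^2)\le c_0A .$$
Let $Y_a\in[0,1]$, for $a\in\mathcal A_+$, be functions of the view with $\sum_aY_a\le A/8$. Then
$$\frac2A\sum_{a\in\mathcal A_+}\mathbb E_{\mathbb P_a}Y_a\le\frac13,$$
where $\mathbb P_a$ is the law of the view under the prior when $a^\star=a$.

*Proof.* We construct laws $\mathbb Q_a$ for $a\in\mathcal A_+\cup\{0\}$ such that
$$\mathrm{TV}(\mathbb P_a,\mathbb Q_a)\le\frac1{50},\qquad\sum_{a\in\mathcal A_+}\mathrm{KL}(\mathbb Q_0\|\mathbb Q_a)=O\big(\Delta^2(K+\bar N/\alpha^2)\big).\tag{4}$$
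For small $c_0$, Pinsker's and Jensen's inequalities then bound the average of $\mathrm{TV}(\mathbb Q_0,\mathbb Q_a)$ by $1/20$. The average of $\mathbb E_{\mathbb Q_0}Y_a$ is at most $1/4$. The lemma follows because $1/4+1/20+1/50<1/3$.

We bound the divergences by the chain rule. A target episode contributes only for the alternative equal to its first action. It then contributes $\mathrm{KL}(\mathrm{Ber}(\frac34)\|\mathrm{Ber}(\frac34+\Delta))\le10\Delta^2$. The target's total contribution is thus at most $10K\Delta^2$.

Call $b=\tau(s)g_m(a)\in[-\frac12,\frac12]$ the *bias* of a step-1 query. It differs from its value under $a^\star=0$ for at most one alternative, and then by $\varepsilon=2\Delta/\alpha$. Two random signs with means $u,u'\in[-\frac12,\frac12]$ have divergence at most $\frac43(u-u')^2$. We may assume $N\ge250$, since increasing $N$ to $250$ changes $\bar N$ by a constant factor.

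*Case $N>n/400$.* Fix $y$ and $v^\star$, make every $x$ light, let $q$ be uniform, and take $\mathbb Q_a=\mathbb P_a$. The sources contribute at most $\frac43N\varepsilon^2$. Since $N=O(\bar N)$, this proves (4).

*Case $N\le n/400$.* Let $p=2N/n\le1/200$. Draw $y,v^\star$ as in Section A.1, and independently make each $x$ heavy with probability $p$. Set $\lambda_x=1$ for heavy $x$ and $\lambda_x=p$ for light $x$. Let $q$ be proportional to $\lambda$.

By Chebyshev's inequality, there are at most $4N$ heavy indices except with probability $1/(2N)$. On that event, the light indices have total weight at least $N$, so $\bar q\ge1/5$. Our prior is conditioned on this event.

We obtain $\mathbb Q_a$ from $\mathbb P_a$ in three steps.

1. Remove the conditioning. This costs at most $1/(2N)$ in total variation.
2. Replace $z$ in (3) by an independent uniform string. A procedure given $z$ can simulate the whole view with at most one probe per query. By Lemma 2, this costs at most $4N/n$. Now $(y,v^\star)$ can be treated as part of the learner's seed.
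3. Give each $x$ an independent Poisson process of rate $\lambda_x$. The labels of successive arrivals are i.i.d. from $q$, so we may use them as the indices returned by (3). If fewer than $N$ arrivals occur in $[0,1]$, replace the view by a symbol on which every $Y_a$ is zero. The total rate is at least $np=2N$, so by Chebyshev's inequality this costs at most $2/N$.

The costs sum to at most $1/50$.

To bound the divergence, reveal the seed and all arrivals in $[0,1]$. Their law does not depend on $a^\star$. Given this information, the variables $\theta_x=\ell_xz_x\in\{0,\pm1\}$ are independent and symmetric. If $x$ has $k\ge1$ arrivals, then
$$\pi:=\Pr(\theta_x\ne0)\le\frac{(1-p)e^{-p}p^k}{pe^{-1}}\le e\,p^{k-1}.$$

Each query is determined by the past. The posterior therefore remains a product over $x$, and the factor for $x$ depends only on the queries that returned $x$. Consider the $j$-th such query, where $j\le k$. Let $b_1,\dots,b_j$ be the biases of these queries, and let $c_1,\dots,c_{j-1}$ be the signs already seen. The next sign has conditional mean
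$$u=b_j\,\frac{\pi(\Pi_+-\Pi_-)/2}{1-\pi+\pi(\Pi_++\Pi_-)/2},\qquad\Pi_\pm=\prod_{i<j}(1\pm b_ic_i).$$

If $k=1$, then $u=0$ under every hypothesis. If $k\ge2$, put $\omega=\pi(3/2)^{k-1}\le e(3p/2)^{k-1}\le1/2$. On $[-\frac12,\frac12]^j$, the denominator is at least $1/2$. The functions $\pi(\Pi_+\pm\Pi_-)/2$ and their first partial derivatives have magnitude at most $\omega$. Hence
$$|u|\le\omega\le\tfrac12,\qquad|\partial u/\partial b_i|\le2\omega\quad(i\le j).$$

Let $u^a$ be the value of $u$ on this history when $a^\star=a$. Each bias changes under at most one alternative, so
$$\sum_{a\in\mathcal A_+}|u^a-u^0|\le2k\omega\varepsilon\le2ek(3p/2)^{k-1}\varepsilon\le17p\varepsilon .$$
This holds for every history. Summed over the alternatives, each query therefore contributes at most $\frac43(17p\varepsilon)^2$. The total is $O(Np^2\varepsilon^2)=O(\Delta^2\bar N/\alpha^2)$, which proves (4). ∎

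### A.4 Proof of Theorem 1

**(a)** Take $K=0$ and $\Delta=4D\xi\le1/8$. Let $Y_a=1$ if some linear combination $v_a\in\mathbb R^A$ of the returned step-1 features satisfies
$$\|v_a-\tfrac12\mathbf 1-\tfrac14\chi'-\Delta e_a\|_\infty\le\xi,$$
and let $Y_a=0$ otherwise. Accuracy under $a^\star=a$ implies $Y_a=1$.

The vectors $(v_a-\frac12\mathbf 1-\frac14\chi')/\Delta$ lie in a space of dimension at most $D+1$. Suppose there were $D+2$ of them. Their restriction to the corresponding coordinates would be a matrix $I+E$ with $|E_{ij}|\le1/(4D)$. This matrix is invertible because $(D+2)/(4D)<1$, which is a contradiction. Thus $\sum_aY_a\le D+1\le A/8$.

The learner succeeds with probability at least $1/2$, so the hypothesis of Lemma 4 must fail. Hence $\min\{N,N^3/n^2\}>c_0L/(16D^2)$. Substituting $n=\Theta(S/\log^2S)$ proves (a).

**(b)** Take $\Delta^2=c_0A/(K+\bar N/\alpha^2)$, which is at most $1/64$ because $K\ge A$. Let $Y_a$ be the fraction of episodes that begin with action $a$. Then $\sum_aY_a\le1\le A/8$. Every episode that does not begin with $a^\star$ loses at least $\Delta$. By Lemma 4, some instance has expected regret at least $2\Delta K/3$. This gives the second term.

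For the first term, make every $x$ light and take $g_1=g_2=\chi/4$ and $g_T=\pm\Delta\chi$. The assumptions hold as in Lemma 3, and the sources do not depend on the sign. The two laws have divergence $O(K\Delta^2)$. If $\Delta$ is a small multiple of $K^{-1/2}$, their total variation distance is at most $1/2$. The two expected regrets then sum to at least $\Delta K$.

The larger of the two bounds is at least half their sum. ∎

## Appendix B: Proofs of the Upper Bounds

Let $\phi_{m,h}(a)=\sqrt A\,G_{m,h}(a,:)^\top$, and define $\phi_h(a)$ likewise for the target. Under a uniform action, each has identity second moment. We write $\sigma_d(\cdot)$ for the $d$-th singular value and set
$$\sigma=\frac1{2\kappa\mu d},\quad J=\Big\lceil\frac{32H^4}{\sigma^4}\Big\rceil,\quad\gamma=\frac{\sigma^2}{4H^2},\quad\beta=\frac{\gamma^2}{12J^{3/2}},\quad\rho=\min\{1,\nu/S\}.$$
Note that $\nu\rho^2=\nu_{\rm eff}$.

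### B.1 Proof of Theorem 2

Fix $m$, $h$ and one repetition, and write $\phi=\phi_{m,h}$. The constant function lies in the feature span because transition probabilities sum to one. Hence the outcome law of action $a$ has the form $p_a(x)=u(x)^\top\phi(a)$, on an alphabet of size at most $3JS$. The mean of $f$ under $p_a$ is $\Gamma\phi(a)$, where $\Gamma=\sum_xf(x)u(x)^\top$.

**Lemma 5.** If $\nu_{\rm eff}\ge32J/\beta^2$, then $\sigma_d(\Gamma)\ge\beta\rho$ with probability at least $1/2$.

*Proof.* Write $Q^*(s,a)=w_s^\top\phi(a)$, so that $\|w_s\|\le H$. Incoherence gives $\frac12\le\|Q^*\|_\infty\le\kappa\,\sigma_d(Q^*)\,\mu d/\sqrt{SA}$. Therefore $\frac1S\sum_sw_sw_s^\top\succeq\sigma^2I$.

Let $\Phi$ have rows $\phi(b_i)^\top$. By Chebyshev's inequality in Frobenius norm,
$$\frac1J\sum_jw_{s_j}w_{s_j}^\top\succeq\frac{\sigma^2}2I,\qquad\Phi^\top\Phi\succeq\frac J2I\tag{5}$$
hold except with probability $4H^4/(J\sigma^4)+4(\mu d)^2/J\le1/4$. Fix such anchors.

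The Bellman equation gives
$$w_{s_j}=2J\Big[u(j,\mathsf{yes})+\sum_{s'}V^*_{h+1}(s')\,u(j,s')\Big].$$
Thus every unit vector $v$ satisfies
$$\frac{\sigma^2}2\le\frac HJ\sum_j|v^\top w_{s_j}|\le2H^2\sum_x|v^\top u(x)| .$$
That is, $\sum_x|v^\top u(x)|\ge\gamma$.

Let $q=\frac1J\sum_ip_{b_i}$. The vector $\Phi u(x)$ is nonnegative and its entries sum to $Jq(x)$. So (5) gives $\|u(x)\|\le\sqrt{2J}\,q(x)$, and we may discard outcomes with $q(x)=0$.

Ignore the cap $8\nu$ for now. The vectors $f(x)$ are independent across $x$. The total count $N(x)$ is Poisson with mean $\nu q(x)$. Given $N(x)$, the counts are multinomial with probability vector $\pi(x)=\Phi u(x)/(Jq(x))$. Consequently
$$\mathbb Ef(x)=(1-e^{-\nu q(x)})\,\pi(x),\qquad\mathbb E\|f(x)-\pi(x)\|^2\le\mathbb E\frac2{N(x)+1}\le\frac2{\nu q(x)} .$$

The second formula yields $\mathbb E\|\Gamma-\mathbb E\Gamma\|_F^2\le4J/\nu$. The first, together with $1-e^{-y}\ge y/(1+y)$, yields $\mathbb E\Gamma=\Phi\Sigma/J$, where
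$$\Sigma=\sum_x\frac{1-e^{-\nu q(x)}}{q(x)}u(x)u(x)^\top\succeq\sum_x\frac{u(x)u(x)^\top}{q(x)+1/\nu}.$$
By Cauchy–Schwarz, every unit vector $v$ satisfies
$$v^\top\Sigma v\ge\frac{\gamma^2}{1+3JS/\nu}\ge\frac{\gamma^2\rho}{4J}.$$
With (5), this gives $\sigma_d(\mathbb E\Gamma)\ge2\beta\rho$.

Finally, $\|\Gamma-\mathbb E\Gamma\|_F>\beta\rho$ has probability at most $4J/(\beta^2\nu_{\rm eff})\le1/8$. The cap is exceeded with probability at most $1/8$. The three failure probabilities sum to at most $1/2$. ∎

**Lemma 6.** Fix $h$. Suppose that for each source there is a matrix $\Gamma$ with $\sigma_d(\Gamma)\ge\lambda$ and $\max_a\|\hat f(a)-\Gamma\phi_{m,h}(a)\|\le\epsilon\le\lambda/4$. Put $\xi'=2\alpha d^{3/2}M^2\epsilon/\lambda$. Then some matrix $\Theta_h$ satisfies
$$\max_a\|\Theta_h\psi_h(a)-\phi_h(a)\|\le\xi'/\sqrt{dM}.\tag{6}$$
Moreover, at step $h$, $\psi_h$ is $\xi'$-accurate for the target and $\psi_{m,h}$ is $\xi'$-accurate for source $m$.

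*Proof.* The matrix with rows $\hat f(a)^\top$ is $Z=\sqrt A\,G_{m,h}\Gamma^\top+E$, where $\|E\|_{\rm op}\le\sqrt A\epsilon$. Hence $\sigma_d(ZV)=\sigma_d(Z)\ge\sqrt A(\lambda-\epsilon)$. It follows that $\sigma_d(V^\top\Gamma)\ge\lambda-2\epsilon\ge\lambda/2$, and so
$$\|(V^\top\Gamma)^{-1}\psi_{m,h}(a)-\phi_{m,h}(a)\|\le2\epsilon/\lambda .$$
Since $\phi_h=\sum_mB_{m,h}^\top\phi_{m,h}$ and $\|B_{m,h}\|_{\rm op}\le\alpha d\sqrt M$, we obtain (6).

The coefficient vector of $P_h(s'|s,\cdot)$ in the features $\phi_h$ is $\frac1A\sum_aP_h(s'|s,a)\phi_h(a)$. The norms of these vectors sum over $s'$ to at most $\sqrt{d'}$. The coefficient vector of the reward has norm at most one. So (6) implies $\xi'$-accuracy. The same argument applies to each source. ∎

To prove the theorem, take
$$R=\lceil\log_2(2MH/\delta)\rceil,\qquad\iota=\log(4MHAJR/\delta),\qquad C_0=32d^3M^4JR\iota/\beta^2 .$$
Suppose that $\nu_{\rm eff}\ge C_0L$. For each $(m,h)$, stack the matrices $\Gamma$ from the $R$ repetitions. By Lemma 5, all stacked matrices have $\sigma_d\ge\beta\rho$, except with probability $\delta/2$. By Hoeffding's inequality, all errors $\|\hat f(a)-\Gamma\phi_{m,h}(a)\|$ are at most $\epsilon=\sqrt{JRA\iota/\nu}$, except with probability $\delta/2$.

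With $\lambda=\beta\rho$, we have
$$\frac\epsilon\lambda=\sqrt{\frac{JRA\iota}{\beta^2\nu_{\rm eff}}}\le\frac\xi{\sqrt{32}\,\alpha d^{3/2}M^2}.$$
Lemma 6 therefore applies and gives $\xi'\le\xi$.

Since $\nu\ge A$, the algorithm makes at most $10MHR\nu$ queries. Choosing $\nu=\max\{C_0L,(S^2C_0L)^{1/3}\}$ completes the proof. ∎

### B.2 Proof of Theorem 3

We use [5, Theorem 3.2], which states the following. Suppose an MDP has features of dimension $D_1$ and norm at most one. Suppose its rewards and kernels are within $\zeta\le1$ of linear ones, in absolute value and total variation respectively. Suppose also that the reward coefficients and the vector of total masses of the coefficient measures have norm at most $\sqrt{D_1}$. Then, with probability $1-\delta$, LSVI-UCB has regret $O\big((\sqrt{D_1^3H^3T}+\zeta D_1HT)\log(2D_1T/\delta)\big)$.

Call state-action features $\Psi_h(s,a)\in\mathbb R^D$ $\xi$-accurate if Definition 1 holds for them with coefficients that do not depend on $s$.

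**Lemma 7.** Given such features, expected regret $\mathrm{poly}(D)\cdot\tilde O(\sqrt K+\xi K)$ is achievable.

*Proof.* At each step, choose a maximum-volume basis $\Psi_h(s_i,a_i)$ of the span of the features, as in [16]. By Cramer's rule, the coordinates $c_h(s,a)$ of $\Psi_h(s,a)$ in this basis lie in $[-1,1]$. The reward and kernel at $(s,a)$ are then within $\zeta=(D+1)\xi$ of the corresponding combinations of those at the pairs $(s_i,a_i)$.

Include $h$ in the state, use the features $e_h\otimes c_h(s,a)/\sqrt D$, and pad with zeros to dimension $D_1=HD^2$. The coefficients are $\sqrt D$ times at most $HD$ rewards or probability measures, so the norm conditions hold. Apply the cited theorem with $\delta=1/(2T)$. If $\zeta>1$, the claim is trivial. ∎

Run Algorithm 1 with $\delta=1/(2T)$ and $\nu=N/(10MHR)$. By Section B.1, its accuracy is
$$\xi=\alpha\sqrt{C_0A/\nu_{\rm eff}}=\tilde O\big(\alpha\sqrt{A/N_{\rm eff}}\big),$$
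provided $\xi\le1$. Lemma 7 with $\Psi_h(s,a)=e_s\otimes\psi_h(a)$ gives regret $\mathrm{poly}(S_0)\,\tilde O(\sqrt K+\xi K)$. If $\xi>1$, this bound holds without any source queries.

Alternatively, tabular Q-learning has regret $\tilde O(\sqrt{H^4S_0AT})$ [17, Theorem 1]. Using whichever method has the smaller guarantee proves the theorem. ∎

### B.3 Proof of Theorem 4

Exchange the roles of the current state and the action in Algorithm 1. The outcome alphabet still has size at most $3JS$, so Section B.1 applies with $L$ replaced by $\alpha^2S/\xi^2$. This quantity is at least $S$, so the cost is $\tilde O(\alpha^2S/\xi^2)$. This proves the first claim.

For Tucker rank $(d,d,d)$, run both versions. Since $S^{2/3}L^{1/3}\le S+L$, the total cost is $\tilde O(\alpha^2(S+A)/\xi^2)$.

Fix $h$, and let $\phi'(s)$ and $\phi(a)$ be the normalized target state and action features. By (6), each is within $\xi/\sqrt{dM}$ of a linear image of the corresponding learned feature, $\psi'(s)$ or $\psi(a)$.

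Let $X$ be $r_h$ or one of the matrices $P_h(s'|\cdot,\cdot)$. Then $X(s,a)=\phi'(s)^\top C_X\phi(a)$, where
$$C_X=\frac1{SA}\sum_{s,a}X(s,a)\phi'(s)\phi(a)^\top,$$
$$C_X\phi(a)=\frac1S\sum_sX(s,a)\phi'(s),\qquad C_X^\top\phi'(s)=\frac1A\sum_aX(s,a)\phi(a).$$
For $X=r_h$, these three quantities have norms at most $d'$, $\sqrt{d'}$ and $\sqrt{d'}$. For the kernel, the same bounds hold for the sums of the norms over $s'$.

Replacing both features by their approximations therefore causes error at most $2\xi+\xi^2\le3\xi$. So $\psi'(s)\otimes\psi(a)$ is $3\xi$-accurate, and it has dimension $d^2M^2$. Rescaling $\xi$ proves the second claim. Lemma 7 with $\xi=K^{-1/2}$ proves the third. ∎

### B.4 Proof of Proposition 5

We use sparse sampling [18] and proceed backward in $h$. Fix a source, and suppose its features at all later steps are $\xi_0$-accurate for that source. At each later step $k$, choose at most $d$ basis actions $a_i$ with coordinates $c_i(a)\in[-1,1]$, as in Lemma 7.

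Define randomized value estimates recursively, starting from $\hat V_{H+1}=0$. To evaluate $\hat V_k(s)$, let $\hat Q_i$ be the average of $r+\hat V_{k+1}(s')$ over $n_0$ independent queries at $(s,a_i)$. Return $\max_a\sum_ic_i(a)\hat Q_i$, clipped to $[0,H]$. The errors $e_k=\max_s\mathbb E|\hat V_k(s)-V_k^*(s)|$ satisfy
$$e_k\le d\big(e_{k+1}+H/\sqrt{n_0}\big)+(d+1)H\xi_0 .$$
For fixed $H$, we can choose $n_0$ and $1/\xi_0$ polynomial in $d$ and $1/\sigma$ so that $e_{h+1}\le\sigma/4$. One evaluation then costs $\tilde O(1)$ queries.

Let $\bar V=\mathbb E\hat V_{h+1}$. By Assumption 1, $(r+P\bar V)(s,a)=\bar w_s^\top\phi(a)$ with $\|\bar w_s-w_s\|\le\sigma/4$. Draw $R$ independent groups of $J$ anchor states. Except with probability $2^{-R}$, some group satisfies the first inequality in (5). The matrix $\Gamma$ whose rows are the vectors $\bar w_s^\top$ of all anchors then has $\sigma_d(\Gamma)\ge\sqrt J\sigma/4$.

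For each anchor $s$ and action $a$, average $r+\hat V_{h+1}(s')$ over $\lceil\nu/A\rceil$ independent queries at $(s,a)$. This gives an unbiased estimate $\hat f(a)$ of $\Gamma\phi(a)$. By Hoeffding's inequality, its error is $\tilde O(\sqrt{A/\nu})$ for all $a$, except with probability $\delta/(2MH)$.

Apply Step 3 of Algorithm 1. By Lemma 6, some $\nu=\tilde O(L)$ gives accuracy $\min\{\xi,\xi_0\}$ at step $h$ for the target and all sources. This continues the induction, and a union bound over $m$ and $h$ finishes the proof. ∎
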